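# A short convergence proof for value oriented optimization procedures for finite discounted Markov decision processes

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction

This note derives the convergence theorem of Wessels and van Nunen [1, Theorem 2.1] from one linear identity.

The model has state space $S=\{1,\dots,N\}$ and a nonempty finite action set $K(i)$ for each state $i$. Action $k\in K(i)$ yields a reward $r^k(i)$ and moves the system to $j$ with probability $p_{ij}^k$. Rewards are discounted by a factor $\beta$, $0<\beta<1$. One seeks the largest expected total return over all decision rules, including those that use the past.

In [1] a procedure is attached to each nonzero transition memoryless stopping time $\tau$ and each positive integer $\lambda$. A step selects a best rule for the process stopped at $\tau$ and applies the operator of that rule $\lambda$ times. For $\tau\equiv1$ this is now called modified or optimistic policy iteration ([2], [3]). The theorem says that, for nonnegative rewards and starting vector $0$, the iterates increase to the optimal return. They also dominate the iterates for $\lambda=1$ and stay below the return of the current rule.

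The usual proofs of such results are of two kinds:

- proofs by contraction ([1], [4, § 6.5]);
- proofs by order and stability ([5], [6]).

Both settle the case $\lambda=1$ first and then enclose the general iterates between that case and the optimum. The simplest version known to me is that of Peng, Stachurski and Yang [6, Lemma 2.2, Proposition 2.3, Theorem 3.2]. Applied to the present model, it needs a monotonicity induction and four further facts:

1. The stopped problem has a memoryless maximizer.
2. Iterating the operator of a memoryless rule leads to the return of that rule.
3. The maximizing operator has a fixed point.
4. The procedure with $\lambda=1$ converges to the optimal return.

The proof below keeps the induction and fact 1, which is proved in full. Facts 2, 3 and 4 are replaced by the subtraction of two linear equations. The resulting identity gives both the upper bound on the iterates and their limit. No contraction property or fixed point of the stopped operators is used, and $\lambda=1$ needs no separate treatment. The saving comes from the linearity of the model; [5] and [6] also cover nonlinear operators.

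The ingredients are classical, and only their arrangement is offered as new. The identity is the error formula for a regular splitting of a matrix (Varga [7]), which also underlies the bounds of MacQueen [8] and Porteus [9]. For splittings in decision processes see [4, § 6.3] and [10]. Identifying a limit from vanishing increments is familiar from the monotone Newton method [11], whose connection with policy iteration is studied in [3] and [12]. Fact 1 is due to Wessels [13], and its proof here adapts the textbook argument for stationary optimal policies [14]. The induction is a form of the one in [1].

In § 1 we prove fact 1 and the identity, and in § 2 the theorem. These two sections are the complete proof and rely on no cited result. In § 3 the identity is used to bound the returns. Some extensions follow in § 4.

## § 1. The policy improvement step

Inequalities and suprema of vectors are taken componentwise. The state at time $t$ is $x_t$.

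**Definition 1.1.** For a set of transitions $T\subset S\times S$, let
$$\tau:=\min\{t\ge1\mid (x_{t-1},x_t)\in T\},\qquad \min\emptyset:=\infty .$$

These are the *nonzero transition memoryless* stopping times, the class treated in § 2 of [1]. (In Definition 1.5 of [1], the transitions before the last one are to be read as lying outside the stopping set.) From now on $T$ is fixed.

**Examples.** The set $T=S\times S$ gives $\tau\equiv1$, and $T=\emptyset$ gives $\tau\equiv\infty$. The sets $\{(i,j)\mid j\ge i\}$ and $\{(i,j)\mid j\ne i\}$ give the procedures belonging to $A_H$ and $A_R$ in [1].

**Definition 1.2.** A *decision rule* $D$ assigns an action in $K(x_t)$ to each history $(x_0,\dots,x_t)$. It is *memoryless* if the action depends on $x_t$ only. The letters $f,g,h$ always denote memoryless rules. For $v\in\mathbb R^N$ put
$$(L^Dv)(i):=\mathbb E_D\Big(\sum_{t<\tau}\beta^t r^{D(x_0,\dots,x_t)}(x_t)+\beta^\tau v(x_\tau)\;\Big|\;x_0=i\Big),\qquad Uv:=\sup_D L^Dv ,$$
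where the terminal term is $0$ if $\tau=\infty$. A *maximizer* for $v$ is a memoryless rule $f$ with $L^fv=Uv$.

The supremum is finite, because $|(L^Dv)(i)|\le\max|r|/(1-\beta)+\max|v|$. The definition also shows that $L^D$ and $U$ are monotone in $v$.

For $T=\emptyset$ the vectors $L^Dv$ and $Uv$ do not depend on $v$. They are the *return* $V^D$ of $D$ and the *optimal return* $V^*$.

**Notations.** Let $r_f$ and $P_f$ be the reward vector and the transition matrix of $f$. Write
$$\beta P_f=Q_f+R_f ,$$
where $R_f$ keeps the entries with $(i,j)\in T$ and $Q_f$ keeps the others. Both $Q_f$ and $\beta P_f$ are nonnegative with row sums at most $\beta$. So $(I-Q_f)^{-1}$ and $(I-\beta P_f)^{-1}$ exist as geometric series and are nonnegative. Put
$$G_f:=(I-\beta P_f)^{-1}R_f\ \ge\ 0 .$$

**Lemma 1.1.** Let $v\in\mathbb R^N$.

a) For every $f$ we have $L^fv=r_f+Q_fL^fv+R_fv$.

b) There is a maximizer for $v$.

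**Proof.** For $u\in\mathbb R^N$ put
$$H(i,k,u):=r^k(i)+\beta\sum_{j:(i,j)\notin T}p_{ij}^k\,u(j)+\beta\sum_{j:(i,j)\in T}p_{ij}^k\,v(j).$$
Given a rule $D$, let $D_i$ be the rule that assigns the action $D(i,\alpha)$ to the history $\alpha$. A first transition in $T$ stops the process, and after any other first transition the stopping rule starts afresh. Conditioning on $x_1$ therefore gives
$$(L^Dv)(i)=H\big(i,D(i),L^{D_i}v\big).$$
For $D=f$ we have $D_i=f$, which proves a).

Now let $u:=Uv$, and let $f(i)$ maximize $H(i,k,u)$ over $k\in K(i)$. Since $L^{D_i}v\le u$, we have $(L^Dv)(i)\le H(i,f(i),u)$ for every $D$. Taking the supremum gives
$$u\le r_f+Q_fu+R_fv .$$
Subtracting a) yields $(I-Q_f)(u-L^fv)\le0$, and hence $u\le L^fv$. The opposite inequality holds by the definition of $U$. ∎

Applied with $T=\emptyset$, the lemma says that $V^f=r_f+\beta P_fV^f$ for every $f$, and that $V^h=V^*$ for some memoryless $h$. We fix such an $h$.

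**Lemma 1.2.** For every $f$ and every $v\in\mathbb R^N$,
$$V^f=L^fv+G_f\,(L^fv-v).$$

**Proof.** By Lemma 1.1,
$$(I-\beta P_f)V^f=r_f,\qquad (I-\beta P_f)L^fv=r_f-R_f(L^fv-v).$$
Subtract, and multiply by $(I-\beta P_f)^{-1}$. ∎

## § 2. Procedures with value determination

**Definition 2.1.** Let $v_0\in\mathbb R^N$, and let $\lambda_1,\lambda_2,\dots$ be positive integers. For $n\ge1$, choose any maximizer $f_n$ for $v_{n-1}$ and put
$$v_n:=(L^{f_n})^{\lambda_n}v_{n-1}.$$

**Theorem 2.1.** Let $\tau$ be nonzero and transition memoryless, and suppose $Uv_0\ge v_0$. Then
$$U^{n-1}v_0\ \le\ v_{n-1}\ \le\ v_n\ \le\ V^{f_n}\ \le\ V^*\qquad(n\ge1),$$
and $v_n\to V^*$.

Nonnegative rewards give $U0\ge0$. So Theorem 2.1 of [1] is the case $v_0=0$, $\lambda_n=\lambda$. The five vectors are written there as $v_{n-1}^{\tau}$, $v_{n-1}^{\lambda\tau}$, $v_n^{\lambda\tau}$, $L_{A_\infty}^{D_n}0$ and $U_{A_\infty}0$.

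**Proof.** List all the vectors that the procedure computes:
$$w_0:=v_0,\qquad w_m:=L^{g_m}w_{m-1}\quad(m\ge1).$$
Here $g_1,g_2,\dots$ consists of $\lambda_1$ copies of $f_1$, then $\lambda_2$ copies of $f_2$, and so on.

*Monotonicity.* The rule $g_{m+1}$ either equals $g_m$ or is a maximizer for $w_m$. In both cases
$$w_{m+1}\ge L^{g_m}w_m\qquad(m\ge1).\tag{1}$$
So $w_m\ge w_{m-1}$ implies $w_{m+1}\ge L^{g_m}w_{m-1}=w_m$. As $w_1=Uv_0\ge w_0$, the list is nondecreasing. The entry following $v_{n-1}$ is $Uv_{n-1}$, so
$$v_{n-1}\le Uv_{n-1}\le v_n .\tag{2}$$
Since $U$ is monotone, (2) gives $U^nv_0\le v_n$ by induction.

*Upper bound.* Lemma 1.2 gives $V^{g_m}=w_m+G_{g_m}(w_m-w_{m-1})\ge w_m$. Taking $m=\lambda_1+\dots+\lambda_n$, we obtain $v_n\le V^{f_n}\le V^*$.

*Limit.* By (2), $L^hv_{n-1}\le v_n$. So Lemma 1.2, applied to $h$ and $v_{n-1}$, gives
$$0\le V^*-v_n\le G_h\,(v_n-v_{n-1}).\tag{3}$$
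The sequence $v_n$ is nondecreasing and bounded, so its increments tend to $0$. Hence $v_n\to V^*$. ∎

**Remark.** The case $\lambda=\infty$, that is $v_n:=V^{f_n}$, follows in the same way. For $v=V^f$, the unique solution of $w=r_f+Q_fw+R_fv$ is $w=V^f$. Hence $V^f=L^fV^f\le UV^f$, and the left half of (2) holds for all $n$. The right half then follows from Lemma 1.2, and (3) follows as before. There are only finitely many vectors $V^f$, so $v_n=v_{n-1}$ for some $n$. For this $n$, (3) gives $v_n=V^*$.

## § 3. Bounds for the returns

The identity also yields bounds of the kind given in § 3 of [1]. Let $v$ be arbitrary and let $f$ be a maximizer for $v$. Since $L^hv\le Uv$, Lemma 1.2 gives
$$Uv+G_f(Uv-v)=V^f\le V^*\le Uv+G_h(Uv-v).\tag{4}$$
It remains to estimate row sums.

**Notations.** Let $e:=(1,\dots,1)^{\mathsf T}$ and $M_f:=(I-Q_f)^{-1}R_f\ge0$. By Lemma 1.1 a),
$$L^fv-L^fw=M_f(v-w).$$
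Taking $v=e$ and $w=0$ shows that the $i$-th row sum of $M_f$ is $\mathbb E_f(\beta^\tau\mid x_0=i)\le\beta$. Let $\eta_f$ be the least row sum of $M_f$. Let $\nu\le\beta$ be the greatest row sum among all the matrices $M_f$.

**Lemma 3.1.** Suppose $d:=Uv-v\ge0$, and let $f$ be a maximizer for $v$. Then
$$Uv+\frac{\eta_f}{1-\eta_f}\min_i d(i)\,e\ \le\ V^f\ \le\ V^*\ \le\ Uv+\frac{\nu}{1-\nu}\max_i d(i)\,e .$$

**Proof.** For every $g$ we have $I-\beta P_g=(I-Q_g)(I-M_g)$. Hence $G_g=(I-M_g)^{-1}M_g=\sum_{k\ge1}M_g^k$, and so
$$\frac{\eta_g}{1-\eta_g}\,e\le G_ge\le\frac{\nu}{1-\nu}\,e .\tag{5}$$
Insert this in (4). ∎

Under the hypothesis of Theorem 2.1, inequality (2) shows that the lemma applies to every $v=v_n$ and that both bounds tend to $V^*$.

## § 4. Extensions and comments

Without the condition $Uv_0\ge v_0$ the iterates need not increase, but they still converge. This is known even for general monotone contractions; see Canbolat and Rothblum [15] and Bertsekas [16, § 2.5]. In the present model it requires only a small correction term in the proof of § 2.

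**Theorem 4.1.** Let $\tau$ be nonzero and transition memoryless. For every $v_0\in\mathbb R^N$ and all positive integers $\lambda_n$, the sequence of Definition 2.1 converges to $V^*$.

**Proof.** Take $w_m$ and $g_m$ as before, and put $d_m:=w_m-w_{m-1}$. Inequality (1) did not use the condition on $v_0$, and it gives $d_{m+1}\ge M_{g_m}d_m$. Choose $c\ge0$ with $d_1\ge-c\beta e$. By induction, $d_m\ge-c\beta^me$. Therefore
$$z_m:=w_m-\frac{c\beta^{m+1}}{1-\beta}\,e$$
is nondecreasing. By Lemma 1.2, $w_m=V^{g_m}-G_{g_m}d_m$, so (5) gives $z_m\le V^*$. Hence $z_m$ and $w_m$ converge to a common limit $w\le V^*$.

Both $(v_n)$ and $(Uv_n)$ are subsequences of $(w_m)$. Putting $v=v_n$ in the last inequality of (4) and letting $n\to\infty$ gives $V^*\le w$. ∎

The examples in [1] also include constant stopping times such as $\tau\equiv2$, which are not of the form in Definition 1.1. For any stopping time $\tau\ge1$ we still have $L^fv=L^f0+M_fv$, now with
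$$M_f(i,j):=\mathbb E_f\big(\beta^\tau 1_{\{\tau<\infty,\;x_\tau=j\}}\mid x_0=i\big).$$
This matrix is nonnegative with row sums at most $\beta$. The strong Markov property gives $V^f=L^fV^f$, and hence
$$(I-M_f)(V^f-L^fv)=M_f(L^fv-v).$$
This is Lemma 1.2 with $G_f:=(I-M_f)^{-1}M_f\ge0$. So Theorem 2.1 and its proof hold for every stopping time $\tau\ge1$, provided that a memoryless maximizer exists at each step. That proviso is already needed to define the procedure.
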